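# Optimal Chebyshev-Cantelli PAC-Bayes Inequality for the Multiclass Weighted Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how large the risk of a $k$-class weighted majority vote can be, given its label-symmetric pairwise statistics. The resulting oracle bound is never worse than the Chebyshev-Cantelli bound of Wu et al. (2021), and it can be zero when that bound is vacuous. We then prove a PAC-Bayesian inequality for its parametric form, with leading constant one and a fast rate. For voters of accuracy $\nu=1/k+\theta$ and at risk level $\varepsilon$, the KL divergence is multiplied by
$$\frac{\ln k}{\theta\ln(k\nu)}+\frac{\nu}{\theta^2}\ln\frac e\varepsilon .$$
A lower bound shows that this multiplier is optimal up to a universal constant for every $k$ and every $\nu\in(1/k,3/4]$. For two classes, the sample size needed to certify a diverse ensemble falls from order $\mathrm{KL}/\theta^4$, required by the PAC-Bayes-Bennett and split-kl bounds, to $\mathrm{KL}/\theta^2$. For $\nu=2/k$ it is of order $\mathrm{KL}\cdot k\ln k$.

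## 1 Introduction

A weighted majority vote can be far more accurate than its members, provided that their mistakes differ. Second order bounds measure this effect through the behavior of pairs of voters. The C-bound (Lacasse et al., 2007; Germain et al., 2015) does so with the Chebyshev-Cantelli inequality, and the tandem bound (Masegosa et al., 2020) with Markov's inequality for the second moment. Wu et al. (2021) placed both in one parametric family and estimated it with a PAC-Bayes-Bennett inequality. Wu and Seldin (2022) refined the estimate with the split-kl inequality. Bastian et al. (2026) give a recent overview.

These bounds lose in two places. First, they count an error whenever half of the weight is on wrong labels, although with many classes the true label can win with much less than half. Second, they pay for the variance of the loss of a random pair of voters. That variance stays large for weak voters, even if the vote is the same at every example.

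Earlier multiclass results leave these problems open. Following Breiman (2001), Laviolette et al. (2015) state an oracle C-bound for the multiclass margin, whose moments are not pairwise statistics. Their pairwise alternatives either add one C-bound per class or return to the threshold one half. Theisen et al. (2023) and Kim et al. (2024) use multiclass disagreement, and the latter also use the probability that two voters make different mistakes. Both keep the threshold one half and add conditions on the ensemble.

Margin bounds (Schapire et al., 1998; Langford et al., 2001) go beyond pairs, and are tight for binary voters from a finite class (Larsen and Schalburg, 2025). Their complexity term is proportional to the inverse squared margin, which is of order $k^2$ for voters of accuracy $2/k$.

Our contributions are the following.

1. We derive the optimal oracle bound among those based on label-symmetric pairwise statistics, for every number of classes (Theorem 4).
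2. We prove a fast-rate empirical bound for its parametric form, uniformly over the posterior and the parameter (Theorem 6).
3. We prove a matching lower bound, which includes the dependence on the number of classes (Theorem 7).

## 2 Problem setup

**Multiclass classification.** The sample $S$ consists of $n$ independent draws from a distribution $D$ on $\mathcal X\times\{1,\dots,k\}$, where $k\ge2$. We write $\mathbb E_D$ for expectation under $D$ and $\hat{\mathbb E}$ for the average over $S$, and similarly $\mathbb P_D$ and $\hat{\mathbb P}$. Throughout,
$$\zeta=1-\frac1k,\qquad \kappa=\frac1{k-1},\qquad x_+=\max\{x,0\}.$$
The letters $C$ and $c$ denote positive universal constants that may change between lines.

**Majority vote.** A distribution $\rho$ on a set $\mathcal H$ of classifiers gives label $y$ the weight $p_y=\mathbb E_\rho[\mathbb 1(h(X)=y)]$. The vote $\mathrm{MV}_\rho$ returns a label of largest weight, and $L(\mathrm{MV}_\rho)$ is its error probability. The upper bounds hold for every tie-breaking rule. In the lower bounds $Y\equiv1$ and ties go to the largest label. We set
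$$Z=1-p_Y,\qquad w_y=p_y-\kappa Z\quad(y\ne Y).$$
Thus $Z$ is the total wrong weight, and $w_y$ is the excess of a wrong label over an equal share of it.

**Pairwise losses.** The Gibbs loss is $g=\mathbb E_D[Z]$. The tandem loss $t=\mathbb E_D[Z^2]$ is the probability that two voters drawn from $\rho^2=\rho\times\rho$ both err. The $\mu$-tandem loss of a pair is $(\mathbb 1(h(X)\ne Y)-\mu)(\mathbb 1(h'(X)\ne Y)-\mu)$. Its expectation $L_\mu(h,h')$ and sample mean $\hat L_\mu(h,h',S)$ satisfy
$$\mathbb E_{\rho^2}[L_\mu]=\mathbb E_D[(Z-\mu)^2],\qquad \mathbb E_{\rho^2}[\hat L_\mu]=\hat{\mathbb E}[(Z-\mu)^2].$$

## 3 A review of prior second order bounds

Since an error forces $Z\ge1/2$, Markov's inequality for $(Z-\mu)^2$ gives the following.

**Theorem 1 (Wu et al., 2021).** *For all $\rho$ and $\mu<1/2$,*
$$L(\mathrm{MV}_\rho)\le\frac{\mathbb E_{\rho^2}[L_\mu]}{(1/2-\mu)^2}.$$

The value $\mu=0$ gives the tandem bound $4t$, and the best $\mu$ gives the C-bound. Every member of the family is vacuous when $g\ge1/2$.

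The empirical bound of Wu et al. (2021, Theorem 15) replaces the numerator by $\mathbb E_{\rho^2}[\hat L_\mu]$ plus a deviation term. Let $\hat V$ be the $\rho^2$-average of the sample variance of the $\mu$-tandem loss, and let $\pi$ be the prior. By $e^x-x-1\ge x^2/2$ for $x\ge0$, that term contributes at least
$$\frac{2}{(1/2-\mu)^2}\sqrt{\frac{\hat V\,\mathrm{KL}(\rho\|\pi)}{n}}\tag{1}$$
to the bound, however its parameters are tuned.

## 4 Main contributions

We need one more pairwise loss. The *collision loss* of $h$ and $h'$ is
$$\frac{k-2}{k^2}\Big[(k-1)\,\mathbb 1(h(X)=h'(X)\ne Y)-\mathbb 1(h(X)\ne Y)\,\mathbb 1(h'(X)\ne Y)\Big].$$
It compares the frequency of identical mistakes with what uniformly scattered mistakes would produce. Denote its expectation by $L_{\rm col}(h,h')$ and its sample mean by $\hat L_{\rm col}(h,h',S)$. At a fixed example, its $\rho^2$-average is
$$R=\zeta^2(1-\kappa)\Big(\sum_{y\ne Y}p_y^2-\kappa Z^2\Big)=\zeta^2(1-\kappa)\sum_{y\ne Y}w_y^2 .$$
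Put $s=\mathbb E_{\rho^2}[L_{\rm col}]=\mathbb E_D[R]$.

Up to renaming the labels and swapping the voters, a pair has four possible outcomes: no mistake, one mistake, two different mistakes, or two identical mistakes. The triple $(g,t,s)$ determines their probabilities. It therefore determines the mean of every pairwise loss that treats the labels symmetrically.

**Lemma 2.**

*(i) $\zeta^2\sum_{y\ne Y}(w_y)_+^2\le R\le(2\zeta-1)^2Z^2$.*

*(ii) If the vote errs, then $Z+\zeta\max_{y\ne Y}w_y\ge\zeta$, and hence $Z+\sqrt R\ge\zeta$.*

*(iii) Every pair $Z\in[0,1]$, $R\in[0,(2\zeta-1)^2Z^2]$ is realized by a weight vector. If $Z+\sqrt R\ge\zeta$, it can be chosen with $p_y\ge p_Y$ for some $y\ne Y$.*

*Proof.* We use the identities $\zeta(1-\kappa)=2\zeta-1$ and
$$Z+\zeta w_y-\zeta=\zeta(p_y-p_Y).\tag{2}$$
For $k=2$ we have $w_y=R=0$, and all claims follow. Let $k\ge3$.

The $w_y$ sum to zero and at most $k-2$ of them are negative. By Cauchy-Schwarz, the squares of the negative ones sum to at least $\sum(w_y)_+^2/(k-2)$. This gives the first inequality in (i). The second follows from $\sum_{y\ne Y}p_y^2\le Z^2$.

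Claim (ii) follows from (2) and (i). For (iii), give one wrong label the excess $\sqrt R/\zeta$, and each of the others the excess $-\sqrt R/(\zeta(k-2))$. The weights are nonnegative by the assumption on $R$, and (2) applies. ∎

The threshold for $Z$ is therefore the random quantity $\zeta-\sqrt R$. The next result is a Chebyshev-Cantelli inequality for such a threshold.

**Theorem 3.** *Let $Z\in[0,1]$ and $R\ge0$ be random variables with $\mathbb E[Z]=g$, $\mathbb E[Z^2]=t$ and $\mathbb E[R]=s$. For $\alpha\in(0,1]$, the probability $\mathbb P(Z+\sqrt R\ge\alpha)$ is at most*
$$F(\alpha,s)=\min\left\{\inf_{\mu<\alpha}\left(\frac{\sqrt{t-2\mu g+\mu^2}+\sqrt s}{\alpha-\mu}\right)^2,\ \ 2g-t+\left(\frac{\sqrt s+\sqrt{s+4\alpha(1-\alpha)(g-t)}}{2\alpha}\right)^2\right\}.$$

*Proof.* Call the event $\mathcal E$. By Cauchy-Schwarz,
$$(\alpha-\mu)\mathbb P(\mathcal E)\le\mathbb E[(Z-\mu+\sqrt R)\mathbb 1_{\mathcal E}]\le\sqrt{\mathbb P(\mathcal E)}\Big(\sqrt{\mathbb E[(Z-\mu)^2]}+\sqrt s\Big),$$
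which gives the first expression.

For the second, let $x=(\mathbb E[(1-Z)^2\mathbb 1_{\mathcal E}])^{1/2}$. The identity $1=Z+Z(1-Z)+(1-Z)^2$ gives $\mathbb P(\mathcal E)\le 2g-t+x^2$. On $\mathcal E$,
$$\alpha(1-Z)^2-(1-\alpha)Z(1-Z)=(1-Z)(\alpha-Z)\le(1-Z)\sqrt R .$$
Integrating over $\mathcal E$ and applying Cauchy-Schwarz yields
$$\alpha x^2-(1-\alpha)(g-t)\le x\sqrt s.\tag{3}$$
Solving for $x$ completes the proof. ∎

**Theorem 4 (Optimal second order oracle bound).** *For all $D$ and $\rho$,*
$$L(\mathrm{MV}_\rho)\le\Phi^*(g,t,s):=\min\{F(\zeta,s),\,F(1/2,0)\}.$$
*In particular, for every $\mu<\zeta$,*
$$L(\mathrm{MV}_\rho)\le\Phi_\mu:=\left(\frac{\sqrt{\mathbb E_{\rho^2}[L_\mu]}+\sqrt{\mathbb E_{\rho^2}[L_{\rm col}]}}{1-1/k-\mu}\right)^2.\tag{4}$$
*The feasible triples are those with $g^2\le t\le g$ and $0\le s\le(2\zeta-1)^2t$. For every $k$ and every feasible triple, some $D$ and $\rho$ with these statistics have $L(\mathrm{MV}_\rho)=\Phi^*(g,t,s)$.*

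*Proof.* An error implies both $Z+\sqrt R\ge\zeta$ and $Z\ge1/2$. Apply Theorem 3 to each event. The extremal examples are constructed in Appendix A. ∎

The term $F(1/2,0)$ is at most the bound of Theorem 1, so $\Phi^*$ is never worse than that bound. For $k=2$, inequality (4) is Theorem 1. For $k\ge3$, it allows $\mu$ to approach the error rate of random guessing. Even $\Phi_0=(\sqrt t+\sqrt s)^2/\zeta^2$ is strictly smaller than $4t$, unless the erring voters agree with each other almost surely.

## 5 From oracle to empirical bounds

Our only PAC-Bayesian tool for the main bound is the following. Here $\mathrm{kl}$ is the divergence between two Bernoulli distributions.

**Theorem 5 (PAC-Bayes-kl inequality; Seeger, 2002; Maurer, 2004).** *Fix a loss with values in $[0,1]$, a prior $\pi$ independent of $S$, and $\delta\in(0,1)$. With probability at least $1-\delta$, the expected loss $L$ and empirical loss $\hat L$ satisfy, for all $\rho$,*
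$$\mathrm{kl}\big(\mathbb E_\rho[\hat L]\,\big\|\,\mathbb E_\rho[L]\big)\le\frac{\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt n/\delta)}n .$$

Let $\hat\Phi_\mu$ be the expression in (4) with $\hat L_\mu$ and $\hat L_{\rm col}$ in place of $L_\mu$ and $L_{\rm col}$. For $\mu<\zeta$ and $\varepsilon\in(0,1]$, define
$$\nu=1-\mu,\qquad\theta=\nu-\frac1k,\qquad\Gamma=\max\Big\{1,\frac\nu{\theta^2}\Big\},\qquad A=\frac{\ln k}{\theta\ln(k\nu)},$$
$$M(\varepsilon)=A+\Gamma\ln\frac e\varepsilon .$$
For $\mu\ge0$ we simply have $\Gamma=\nu/\theta^2$.

**Theorem 6 (Main bound).** *Let $\pi$ be independent of $S$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\rho$ and all $\mu<\zeta$,*
$$L(\mathrm{MV}_\rho)\le\hat\Phi_\mu+C\Big(\sqrt{\hat\Phi_\mu\,r}+r\Big),\qquad r=\frac{M(\varepsilon)K+\ln(2n/\delta)}n,$$
*where $K=\max\{1,\mathrm{KL}(\rho\|\pi)\}$ and $\varepsilon=\min\{1,\hat\Phi_\mu+\Gamma K/n\}$.*

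The proof is in Appendix B. It replaces each square in (4) by a tangent hinge function, which gives the same tail bound. The gap between the square and the hinge then pays for approximating the vote by samples of voters.

Theorem 6 also covers the oracle bound of Theorem 1 for any number of classes. Apply it to the binary problem with input $(X,Y)$ and labels "right" and "wrong", resolving ties as "wrong". The leading term becomes $\mathbb E_{\rho^2}[\hat L_\mu]/(1/2-\mu)^2$, exactly as in Wu et al. (2021), and the pair variance $\hat V$ no longer appears.

**Theorem 7 (Matching lower bound).** *There is a universal constant $K_0$ with the following property. Let $k\ge2$, $\mu\in[1/4,\zeta)$, $K\ge K_0$ and $\tau\in[0,1]$. Put $\varepsilon=\min\{1,\tau+\Gamma K/n\}$, and assume that $r=M(\varepsilon)K/n\le1$. Then there are $D$, a finite $\mathcal H$ and a prior $\pi$ such that, with probability at least $1/2$, some $\rho$ satisfies*
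$$\mathrm{KL}(\rho\|\pi)\le K,\qquad\hat\Phi_\mu\le\tau,\qquad L(\mathrm{MV}_\rho)\ge\hat\Phi_\mu+c\big(\sqrt{\tau r}+r\big).$$

The proof is in Appendix C. The two terms of $M$ correspond to two ways of failing. The term with $\Gamma$ comes from the true label losing weight. The term $A$ comes from one of the $k-1$ wrong labels gaining it.

The constant in Theorem 6 is large. The next bound has a slower rate but explicit constants. It follows the multi-outcome argument of Germain et al. (2015) and Adams et al. (2024). Let $o$ and $\hat o$ be the true and empirical distributions of the four outcomes of a pair drawn from $\rho^2$.

**Proposition 8.** *With probability at least $1-\delta$, for all $\rho$, the risk $L(\mathrm{MV}_\rho)$ is at most the supremum of $\Phi^*$ over the feasible outcome distributions $o'$ with*
$$\mathrm{KL}(\hat o\|o')\le\frac{2\,\mathrm{KL}(\rho\|\pi)+\ln((n+1)^3/\delta)}n .$$

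*Proof.* For a fixed pair there are at most $(n+1)^3$ possible empirical distributions, and each has probability at most $e^{-n\mathrm{KL}(\hat o\|o)}$. Hence $\mathbb E[e^{n\mathrm{KL}(\hat o\|o)}]\le(n+1)^3$. Markov's inequality, a change of measure from $\pi^2$ to $\rho^2$, and joint convexity of KL show that $o'=o$ satisfies the constraint. Apply Theorem 4. ∎

## 6 Comparison of the bounds

**Oracle bounds.** Take $N$ equally weighted voters that vote independently given the label. Each is correct with probability $\nu$ and otherwise picks a uniformly random wrong label. Then $g=\mu$, $t-g^2=\mu\nu/N$ and $s=(2\zeta-1)^2\mu/N$, so
$$\Phi_\mu=\frac{\mu(\sqrt\nu+1-2/k)^2}{N\theta^2}.$$
This tends to zero as $N$ grows, for every $\nu>1/k$. For $k=10$, $\nu=0.4$ and $N=100$ it is below $0.14$. In the same example $\mathbb P_D(Z\ge1/2)>0.98$, so no estimate of that probability gives a useful bound.

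**Empirical bounds.** Suppose that at every sample point the true label has weight $\nu$ and the wrong labels have equal weights. Then $\hat\Phi_\mu=0$, and Theorem 6 gives a bound of order
$$\frac{AK+\Gamma K\ln(e+n/(\Gamma K))+\ln(2n/\delta)}n.$$
If a random voter errs independently across the sample points, then $\hat V=(\mu\nu)^2$. For $k=2$ and $\mu\ge1/4$, the term (1) is then of order $\theta^{-2}\sqrt{K/n}$. The split-kl bound has the same order, because it applies the kl inequality to pair events of constant frequency.

The table gives the order of the sample size at which each bound falls below a small constant. We ignore the additive confidence term and take $k$ large in the last two rows. For the margin bound of Schapire et al. (1998), $K=\ln|\mathcal H|$ and additional logarithmic factors are omitted.

| Voters | PAC-Bayes-Bennett, split-kl | Margin bound | Theorems 6 and 7 |
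|---|---|---|---|
| $k=2$, $\nu=1/2+\theta$ | $K/\theta^4$ | $K/\theta^2$ | $K/\theta^2$ |
| $\nu=k^{-1/2}$ | vacuous for all $n$ | $Kk$ | $K\sqrt k$ |
| $\nu=2/k$ | vacuous for all $n$ | $Kk^2$ | $Kk\ln k$ |

## 7 Discussion

Theorem 4 identifies what label-symmetric pairwise statistics can guarantee about a majority vote. Theorems 6 and 7 identify the cost of using the parametric bound on a finite sample, up to constants and the additive term $\ln(2n/\delta)$.

The results have limits. The lower bound concerns $\mu\ge1/4$, and smaller logarithmic factors are possible for very accurate voters. Theorem 6 improves rates, and we do not claim that it is numerically smaller at moderate sample sizes. It also requires a prior independent of the sample, so it does not cover out-of-bag estimates. Finally, bounds that use the whole margin distribution, such as those of Biggs et al. (2022), can be smaller than any second order bound on a particular problem. Practical constants and an out-of-bag version of Theorem 6 remain open.

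## A Proof of the optimality claim in Theorem 4

The constraints on $(g,t,s)$ are necessary by $Z\in[0,1]$ and Lemma 2(i).

By Lemma 2(iii), any finitely supported law of $(Z,R)$ with $0\le R\le(2\zeta-1)^2Z^2$ can be realized. Use one input per atom, and let $\rho$ label the inputs independently. The vote then errs wherever $Z+\sqrt R\ge\zeta$. It suffices to achieve $\mathbb E[R]\le s$, because moving $R$ linearly towards $(2\zeta-1)^2Z^2$ raises its mean to $s$ and keeps every error. Note also that $\Phi^*\le1$, by letting $\mu\to-\infty$.

**Degenerate cases.** If $t=g$, take $Z\in\{0,1\}$. The risk is $g$, and $F(1/2,0)\le g$.

If $t=g^2$, take $Z\equiv g$. For $g<1/2$ we have $\Phi^*=0$, and for $g\ge\zeta$ the risk is one. Otherwise, put $R=(\zeta-g)^2$ with probability $\min\{1,s/(\zeta-g)^2\}$ and $R=0$ elsewhere. The risk then equals $\min\{1,\Phi_g\}$.

**The case $g^2<t<g$.** Let $z_-=(g-t)/(1-g)$, $z_+=t/g$ and $V=t-g^2$. Then $0<z_-<g<z_+<1$. We use the classical extremal laws $\Lambda_z$ with moments $g$ and $t$ (Karlin and Studden, 1966).

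- For $z\in[z_-,z_+]$, the law $\Lambda_z$ has mass $a(z)=\frac{g-t}{z(1-z)}$ at $z$, mass $g-\frac{g-t}{1-z}$ at $1$, and mass $1-g-\frac{g-t}z$ at $0$.
- For $z\in[z_+,1)$, it has mass $a(z)=\frac V{V+(z-g)^2}$ at $z$, and the remaining mass at $\mu_z=g-\frac V{z-g}\ge0$.

The definitions agree at $z_+$, so $a$ is continuous.

Let $z$ be the smallest number in $[\max\{1/2,z_-\},1)$ with $a(z)(\zeta-z)_+^2\le s$. Draw $Z$ from $\Lambda_z$, and put $R=(\zeta-z)_+^2\,\mathbb 1(Z=z)$. This is admissible because $z\ge1/2$. The risk is at least $\Lambda_z(\{z,1\})$, which equals one if $z=z_-$.

Suppose $z\ne z_-$. Set $(\alpha,s')=(1/2,0)$ if $z=1/2$, and $(\alpha,s')=(\zeta,s)$ otherwise. In both cases $z\le\alpha$ and $s'=a(z)(\alpha-z)^2$, in the second case by continuity and minimality of $z$. It remains to show that $F(\alpha,s')\le\Lambda_z(\{z,1\})$.

If $z\ge z_+$, then $\mathbb E[(Z-\mu_z)^2]=a(z)(z-\mu_z)^2$. The first expression in $F(\alpha,s')$, evaluated at $\mu_z$, therefore equals $a(z)$.

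If $z<z_+$, then $x=\sqrt{a(z)}\,(1-z)>0$ satisfies (3) with equality, with $s'$ in place of $s$. The second expression therefore equals
$$2g-t+x^2=g+a(z)(1-z)=\Lambda_z(\{z,1\}).\qquad∎$$

## B Proof of Theorem 6

Approximating a vote by sampled voters is due to Schapire et al. (1998), and its PAC-Bayesian use to Langford et al. (2001). The differences $\Delta$ below are the antithetic differences of multilevel Monte Carlo (Giles, 2015).

### B.1 Accuracy of a sampled vote

Fix $\mu<\zeta$ and $\nu'\in[0,\nu]$. A *feature* is either of the following affine functions of the weight vector:
$$u=\nu'-p_Y\in\mathbb R,\qquad\text{or}\qquad u=(w_y)_{y\ne Y}\in\mathbb R^{k-1}.$$
Let $\hat u^m$ be the same function of the empirical vote of $m$ independent draws from $\rho$. Positive parts of vectors are taken coordinatewise.

**Lemma 9.** *For every $B\ge1$ there is $C_B\ge1$ such that the following holds at every example. Let $0<x\le\theta$, $0<\eta\le1$ and $m\ge C_B(\theta/x)^2M(\eta)$.*

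*(a) If $u_j\ge0$, then $|\hat u^m_j-u_j|\le\max\{x,u_j/B\}$ with probability at least $1-\eta$.*

*(b) If $\|u_+\|_2\le Bx$, then $\|\hat u^m_+-u_+\|_\infty\le x$ with probability at least $1-\eta$.*

*Proof.* We have $x\le\theta\le\nu$, $\kappa^2\le\kappa\le2/k\le2\nu$, and $\ln(k\nu)\ge1-1/(k\nu)=\theta/\nu$. Hence
$$mx\ge\frac{mx^2}\nu\ge C_B\ln\frac e\eta,\qquad\frac{mx^2\ln(k\nu)}\theta\ge C_B\ln\frac{ek}\eta.\tag{5}$$

(a) The contribution of one voter to coordinate $j$ has range at most one. Its variance is at most $p_Y\le\nu$ for the first feature, and at most $p_j+\kappa^2\le u_j+4\nu$ for the second. Put $x'=\max\{x,u_j/B\}$. Bernstein's inequality bounds the failure probability by
$$2\exp\Big(-\frac{mx'^2}{2(4\nu+(B+1)x')}\Big)\le2\exp\Big(-\frac{mx^2}{2(B+5)\nu}\Big).$$
By (5), this is at most $\eta$ when $C_B$ is large enough.

(b) For the first feature and $u\ge0$, use (a). If $u<0$, failure means $\hat u^m>x$. The probability of this event only grows when $p_Y$ is lowered to $\nu'$, and there (a) applies.

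For the second feature, Hoeffding's inequality gives
$$\mathbb P(\kappa|\hat Z-Z|>x/2)\le2e^{-mx^2/(4\nu)}.$$
Bennett's inequality and $(1+z)\ln(1+z)-z\ge\frac z2\ln(1+z)$ give
$$\mathbb P(|\hat p_y-p_y|>x/2)\le2\Big(1+\frac x{2p_y}\Big)^{-mx/4}.$$
We sum this over the wrong labels in two groups. By concavity, $\ln(1+kx/8)\ge\frac x{8\theta}\ln(1+k\theta)$, and $1+k\theta=k\nu$. So the labels with $p_y\le2\kappa\le4/k$ contribute at most
$$2k\exp\Big(-\frac{mx^2\ln(k\nu)}{32\theta}\Big).$$
The other labels have $p_y\le2u_y\le2Bx$. Since $mx\ge8$ for large $C_B$, they contribute at most
$$2\sum_y\Big(\frac{4(u_y)_+}x\Big)^2\Big(1+\frac1{4B}\Big)^{2-mx/4}\le32B^2\Big(1+\frac1{4B}\Big)^{2-mx/4}.$$
By (5), the Hoeffding term and the two contributions are each at most $\eta/3$ when $C_B$ is large enough. ∎

### B.2 The high-probability event

Let $\nu'\in[0,n+1]$ and $a\in(0,2n+2]$ be multiples of $1/n$. Write $v=u/a$ and $\hat v^m=\hat u^m/a$. Set
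$$b=300,\qquad\psi(z)=4\min\{(z-1)_+,b\},\qquad f(v)=\psi(\max_jv_j).$$
For independent copies $\hat v,\hat v'$ of $\hat v^m$, let
$$\Delta^m=\tfrac12\big(f(\hat v)+f(\hat v')\big)-f\big(\tfrac12(\hat v+\hat v')\big).$$
A *test of size $m$* is one of
$$f(\hat v^m),\qquad(\Delta^m)_+,\qquad(-\Delta^m)_+,\qquad\mathbb 1\big(\|\hat v^m_+\|_\infty\ge\tfrac342^ib\big),$$
where $i\ge0$ is an integer with $2^i\le2n(n+1)$. Each test is a loss on tuples of at most $2m$ voters, with values in $[0,4b]$. Let $\bar\varphi$ denote the average of a test $\varphi$ over the voters at a fixed example.

There are polynomially many tests with $m\le n$. Apply Theorem 5 to each, with product priors and a union bound, and use $\mathrm{kl}(p\|q)\ge(\sqrt p-\sqrt q)^2$. With probability at least $1-\delta$, for all $\rho$ and all these tests,
$$\Big(\sqrt{\mathbb E_D[\bar\varphi]}-\sqrt{\hat{\mathbb E}[\bar\varphi]}\Big)^2\le\xi(m):=C\,\frac{mK+\ln(2n/\delta)}n.$$
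For $m>n$ this holds trivially, because $K\ge1$. We work on this event from now on. It implies
$$\big|\mathbb E_D[\bar\varphi]-\hat{\mathbb E}[\bar\varphi]\big|\le2\sqrt{\xi(m)\hat{\mathbb E}[\bar\varphi]}+\xi(m),\qquad\mathbb E_D[\bar\varphi]\le2\hat{\mathbb E}[\bar\varphi]+2\xi(m).\tag{6}$$

### B.3 Comparing a hinge with an empirical square

**Lemma 10.** *Let $\nu'\le\nu\le n+1$ and $\eta\in(0,1]$, and put $r=(M(\eta)K+\ln(2n/\delta))/n$. For either feature let $Q=\hat{\mathbb E}[\|u_+\|_2^2]$. Then, for every positive multiple $a$ of $1/n$,*
$$4a\,\mathbb E_D\big[(\min\{\|u_+\|_\infty,2\theta\}-a)_+\big]\le Q+C\theta\sqrt{r(Q+a^2\eta)}+C\theta^2r.$$

*Proof.* We may assume $a\le2\theta$, since otherwise the left side is zero. Put
$$T=\|v_+\|_\infty,\qquad N=\|v_+\|_2,\qquad\xi=(\theta/a)^2r,\qquad\omega=\xi+\sqrt{\eta\xi}.$$
After division by $a^2$, it suffices to prove
$$4\,\mathbb E_D\big[(\min\{T,2\theta/a\}-1)_+\big]\le\hat{\mathbb E}[N^2]+C\sqrt{\xi\,\hat{\mathbb E}[N^2]}+C\omega.\tag{7}$$

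Define the gap $\sigma=N^2-f(v)$. For $z\ge0$ we have $z^2-4(z-1)_+=\operatorname{dist}(z,\{0,2\})^2$. Therefore
$$\sigma\ge\operatorname{dist}(T,\{0,2\})^2+(N^2-T^2)\ge0,\qquad\sigma\ge N^2-4N.\tag{8}$$

Take $x=a/64$ and $B=2^{15}$. For integers $l\ge0$ let
$$m_l=2^l\big\lceil2C_B(\theta/x)^2M(\eta)\big\rceil,\qquad\eta_l=4^{-l}\eta.$$
Since $M(\eta_l)\le(1+2l)M(\eta)\le2^{l+1}M(\eta)$, Lemma 9 applies to $m_l$ with failure probability $\eta_l$. Also $\xi(m_l)\le C2^l\xi$. Let $J\ge0$ be the least integer with $4^J\xi\ge\eta$. Then
$$\eta_J\le\xi,\qquad2^J\xi\le2\omega.\tag{9}$$

Let $G_l$ be the average of $f(\hat v^{m_l})$ over the voters. The corresponding average of $\Delta^{m_l}$ is $G_l-G_{l+1}$.

We will use the following observation. Let $\varphi$ be continuous with values in $[0,4b]$. Suppose that it is convex on a convex set $U$, and that $\mathbb P(\hat v^{m_l}\notin U)\le\eta_l$ for all $l$. The difference $\Delta^{m_l}$ formed with $\varphi$ is then nonnegative with probability at least $1-2\eta_l$. Telescoping and the law of large numbers give
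$$\mathbb E[\varphi(\hat v^{m_l})]\ge\varphi(v)-C\eta_l.\tag{10}$$
If $\varphi$ is affine on $U$, the difference vanishes with that probability, and also $\mathbb E[\varphi(\hat v^{m_l})]\le\varphi(v)+C\eta_l$.

*Step 1: a pointwise lower bound.* We claim that
$$G_J\ge4(\min\{T,b\}-1)_+-C\eta_J.\tag{11}$$
Assume $T>1$ and choose $j$ with $v_j=T$. We have $f(\hat v)\ge\psi(\hat v_j)$. By Lemma 9(a), $|\hat v^{m_l}_j-T|\le\max\{1/64,T/B\}$ with probability at least $1-\eta_l$.

If $T\le b+1/2$, this event places $\hat v_j$ in $(-\infty,b+1]$, where $\psi$ is convex, so (10) applies. If $T>b+1/2$, the event gives $\hat v_j\ge b$. In both cases (11) follows.

*Step 2: pointwise upper bounds.* We claim that for every $l$, with the expectation taken over the voters,
$$G_l\le f(v)+\sigma/4+C\eta_l,\qquad\mathbb E|\Delta^{m_l}|\le C(\sigma+\eta_l).\tag{12}$$
The set $U=\{v':\|v'_+-v_+\|_\infty\le1/64\}$ is a product of intervals. When $N\le b$, Lemma 9(b) gives $\mathbb P(\hat v^{m_l}\notin U)\le\eta_l$.

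Suppose $\sigma<1/4$. By (8), $T$ is within $1/2$ of $0$ or $2$, all coordinates other than a largest one are below $1/2$, and $N<3$. Hence $f$ is affine on $U$, and the observation gives both claims.

Suppose $\sigma\ge1/4$. The second claim follows from $|\Delta^{m_l}|\le4b$. If $N\le b$, the first follows from $f\le f(v)+1/16$ on $U$. If $N>b$, then (8) gives $G_l\le4b\le\sigma/4$.

*Step 3: from the sample to the distribution.* Write $G_J=G_0-\sum_{l<J}(G_l-G_{l+1})$. Apply (6) to $f(\hat v^{m_0})$ and to the positive and negative parts of each $\Delta^{m_l}$. By (12),
$$\mathbb E_D[G_J]-\hat{\mathbb E}[G_J]\le C\sqrt{\xi(\hat{\mathbb E}[N^2]+\eta)}+C\xi+C\sum_{l<J}\Big(\sqrt{2^l\xi(\hat{\mathbb E}[\sigma]+4^{-l}\eta)}+2^l\xi\Big).$$
Summing the geometric series and using (9), the last term is at most
$$C\sqrt{\omega\hat{\mathbb E}[\sigma]}+C\omega\le\tfrac14\hat{\mathbb E}[\sigma]+C\omega.$$
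Together with (11) and (12), this gives
$$4\,\mathbb E_D[(\min\{T,b\}-1)_+]\le\hat{\mathbb E}[f(v)]+\tfrac12\hat{\mathbb E}[\sigma]+C\sqrt{\xi\,\hat{\mathbb E}[N^2]}+C\omega.\tag{13}$$

*Step 4: the tail.* Consider the integers $i\ge0$ with $b_i:=2^ib<2\theta/a$. Apply Lemma 9 with $x=ab_i/4\le\theta/2$, with $B=4$, and with failure probability $\eta_{i+J}$. The least admissible $m$ satisfies
$$\xi(m)\le C(1+i+J)4^{-i}\xi.$$
Here both the rounding of $m$ and the confidence term are absorbed because $\theta/(2^ia)\ge1$.

By parts (a) and (b) of the lemma, the average of the test $\mathbb 1(\|\hat v^m_+\|_\infty\ge3b_i/4)$ lies between $\mathbb 1(T\ge b_i)-\eta_{i+J}$ and $\mathbb 1(N\ge b_i/2)+\eta_{i+J}$. So (6), (9) and $1+J\le2^J$ give
$$\mathbb P_D(T\ge b_i)\le2\hat{\mathbb P}(N\ge b_i/2)+C(1+i)4^{-i}\omega.$$
We have $(\min\{T,2\theta/a\}-b)_+\le\sum_ib_i\mathbb 1(T\ge b_i)$ and $\sum_{i:\,b_i\le2N}b_i\le4N$. Consequently,
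$$4\,\mathbb E_D[(\min\{T,2\theta/a\}-b)_+]\le32\,\hat{\mathbb E}[N\mathbb 1(N\ge150)]+C\omega\le\tfrac14\hat{\mathbb E}[\sigma]+C\omega,$$
where the last step uses (8). Adding this to (13) and recalling that $f(v)+\sigma=N^2$ proves (7). ∎

### B.4 Completing the proof

Let $\mathcal E$ be the error event, and assume that $L=\mathbb P_D(\mathcal E)>0$. Put $r_L=(M(L)K+\ln(2n/\delta))/n$. We first show that
$$\sqrt L\le\sqrt{\hat\Phi_\mu}+C\sqrt{r_L}.\tag{14}$$
This is trivial if $r_L>1$. It is also trivial if $\nu>n+1$, since then $\sqrt{\hat\Phi_\mu}\ge|\mu|/(|\mu|+1)\ge1-1/n$.

In the remaining case $n\ge\Gamma\ge1/\nu$, so
$$\lambda:=\theta\sqrt{r_L}\ge\sqrt{\nu/n}\ge1/n.$$
Let $\nu'$ be $\nu$ rounded down to a multiple of $1/n$. For either feature, put $H=\min\{\|u_+\|_\infty,2\theta\}$, and choose a multiple $a$ of $1/n$ with
$$\sqrt Q+\lambda\le2a\sqrt L\le\sqrt Q+3\lambda.$$
Lemma 10 with $\eta=L$ gives
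$$\mathbb E_D[H\mathbb 1_{\mathcal E}]\le aL+\mathbb E_D[(H-a)_+]\le aL+\frac{Q+C\lambda(\sqrt Q+\lambda)}{4a}\le\sqrt L\,(\sqrt Q+C\lambda).$$

Index the two features by 1 and 2. By Lemma 2(ii) and $\zeta\ge1/2$, we have $H_1+\zeta H_2\ge\theta-1/n$ on $\mathcal E$. Hence
$$\theta\sqrt L\le\sqrt{Q_1}+\zeta\sqrt{Q_2}+C\lambda.$$
Now $Q_1\le\hat{\mathbb E}[(Z-\mu)^2]$, and $\zeta^2Q_2\le\hat{\mathbb E}[R]$ by Lemma 2(i). This proves (14).

Finally, take $\varepsilon$ and $r$ as in Theorem 6. If $L\le\varepsilon$, then $L\le\hat\Phi_\mu+r$. Otherwise $r_L\le r$, and squaring (14) gives the theorem. ∎

## C Proof of Theorem 7

We place errors on undersampled points, as in the margin lower bounds of Grønlund et al. (2019, 2020). The binary encoding in the second construction is familiar from multiple-instance learning (Sabato and Tishby, 2012).

We use two published facts.

- Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). That is, nondecreasing functions of disjoint sets of counts have nonpositive covariance.
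- If $w,\beta\in(0,1/2]$ and $\beta^2nw\ge3$, then $\mathbb P(\mathrm{Bin}(n,w)\le(1-\beta)nw)\ge e^{-9\beta^2nw}$ (Klein and Young, 2015).

**Lemma 11.** *Take $d$ groups of $G$ points each and one extra point, where $d$ exceeds a universal constant. Let $r'=d\ln(eG)/n$, and suppose that $G\tau\le1$ and $Gr'\le1$. There is a distribution on these points such that, with probability at least $1/2$, some set $\mathcal E$ made of at most one point from each group satisfies*
$$\hat{\mathbb P}(\mathcal E)\le\tau,\qquad\mathbb P_D(\mathcal E)-\hat{\mathbb P}(\mathcal E)\ge c\big(\sqrt{\tau r'}+r'\big).$$

*Proof.* Give each grouped point mass $w$, and give the remaining mass to the extra point.

If $\tau<12r'$, take $w=r'/(2d)$ and call a point *light* if it is not sampled. This has probability at least $e^{-2nw}=1/(eG)$.

If $\tau\ge12r'$, take $w=\tau/d$ and $\beta^2=(3+\frac19\ln G)/(nw)$. Then $r'/(9\tau)\le\beta^2\le1/4$. Call a point *light* if its empirical frequency is at most $(1-\beta)w$. This has probability at least $e^{-27}/G$.

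By negative association, each group contains a light point with probability at least $c_1=1-\exp(-e^{-27})$, and these events have nonpositive pairwise covariances. For $d\ge8/c_1$, Chebyshev's inequality shows that with probability at least $1/2$ there are at least $c_1d/2$ such groups.

Take one light point from each of them. In the first case $\hat{\mathbb P}(\mathcal E)=0$ and the difference is at least $c_1r'/4$. In the second case $\hat{\mathbb P}(\mathcal E)\le\tau$ and the difference is at least $c_1\sqrt{\tau r'}/6$. ∎

Let $Y\equiv1$ and $q=(\nu,\mu\kappa,\dots,\mu\kappa)$. At a point with weight vector $q$ the vote is correct, $Z=\mu$ and $R=0$. We build two priors. For each of them and each set $\mathcal E$ as in Lemma 11, we give a posterior with weight vector $q$ outside $\mathcal E$ and
$$\mathrm{KL}(\rho\|\pi)\le K,\qquad L(\mathrm{MV}_\rho)=\mathbb P_D(\mathcal E),\qquad\hat\Phi_\mu=\hat{\mathbb P}(\mathcal E).\tag{15}$$

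**The true label loses weight.** Let $d=\lfloor K\Gamma/4\rfloor$ and $G=\lfloor\varepsilon^{-1/2}\rfloor$. The prior labels all points independently according to $q$. The posterior does the same, except that it uses the uniform distribution on $\mathcal E$.

On $\mathcal E$ the vote is tied, $Z-\mu=\theta$ and $R=0$. Each point of $\mathcal E$ adds $\mathrm{kl}(1/k\|\nu)\le\theta^2/(\mu\nu)\le4/\Gamma$ to the divergence. This proves (15).

Since $\tau\le\varepsilon$ and $d/n\le\varepsilon$, we have $G\tau\le1$ and $Gr'\le G^2\varepsilon\le1$. Lemma 11 therefore applies, with
$$r'\ge c\,\Gamma K\ln(e/\varepsilon)/n.$$

We always have $A\le\Gamma\ln k$, and $A\le2/\theta\le2\Gamma$ when $k\nu\ge\sqrt k$. So this construction proves the theorem unless $\nu<k^{-1/2}$ and $k$ exceeds a universal constant of our choice. Assume both from now on.

**A wrong label gains weight.** Let $\ell=\lfloor\log_2(k-1)\rfloor$. Identify $2^\ell$ of the wrong labels with the strings $y\in\{0,1\}^\ell$. Let $\mathbf e_y$ be the point mass at $y$, let $U$ be uniform on all wrong labels, and put $z_y=(\mathbf e_y-U)/4$.

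A *block* consists of $\ell$ points and a hidden symbol. Under the prior, the symbol equals each string $y$ with probability $\kappa/2$. Otherwise it is blank, which has probability $p_0\ge1/2$. Given the symbol, the points are labeled independently. Point $i$ uses the distribution $q_i+z_y$ if the symbol is a string $y$ with $y_i=1$, and $q_i$ otherwise, where
$$q_i=q-\frac\kappa2\sum_{y:\,y_i=1}z_y.$$
These are probability vectors, since their wrong coordinates are at least $\kappa(\mu-3/8)\ge0$. Under the prior, every point has weight vector $q$.

The posterior moves mass $\gamma=4\theta/(2\zeta-1)\le12\theta\le1/2$ from the blank symbol to one string $y$. The weight vector at point $i$ becomes $q+\gamma z_y\mathbb 1(y_i=1)$. Where $y_i=1$, we have $Z=\mu$, $w_y=\theta/\zeta$ and $R=\theta^2$, and the vote is tied by (2). Choosing $y$ thus makes any prescribed subset of the block the error set.

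By data processing, the divergence for one block is at most
$$\Big(\frac\kappa2+\gamma\Big)\ln\Big(1+\frac{2\gamma}\kappa\Big)+(p_0-\gamma)\ln\Big(1-\frac\gamma{p_0}\Big)\le\gamma\ln\Big(1+\frac{2\gamma}\kappa\Big)+2\gamma^2\le576\,\theta\ln(k\nu).$$
The last step uses $2\gamma/\kappa\le24k\theta$ and $\theta\le\ln(k\nu)$. The right side is at most one, because $\nu<k^{-1/2}$ and $k$ is large.

Take $\lfloor K/(576\,\theta\ln(k\nu))\rfloor$ independent blocks, and label the extra point according to $q$. The blocks contain $d\ge\lfloor K\rfloor$ points, where $cAK\le d\le AK$, and (15) holds for every subset of them. Lemma 11 applies with $G=1$ and
$$cAK/n\le r'=d/n\le1.$$

Since $r=(A+\Gamma\ln(e/\varepsilon))K/n$, one of the two constructions has $r'\ge cr$. ∎
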